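# A Short Proof of Consistency for the Incremental Stochastic Majorization-Minimization Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

When observations arrive as a stream, a Majorization-Minimization (MM) algorithm can be run by averaging one random surrogate per observation and minimizing the average. Tran et al. (2026) proved that stable trajectories of this incremental stochastic MM algorithm almost surely approach the stationary points of the expected loss. Their proof obtains a Lyapunov inequality by implicit differentiation and then invokes a general convergence theorem for stochastic approximation. We prove the same theorem directly, from one telescoping inequality. Beyond elementary analysis, we use only the convergence of $L^2$-bounded martingales and the lemmas of Cesàro and Kronecker. The argument also shows that four of the eight assumptions can be replaced by the continuity of two maps. One of the four cannot hold when the surrogate has more statistics than parameters, as happens for mixtures of experts.

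## 1 Introduction

### 1.1 Majorization-Minimization algorithms

An MM algorithm minimizes a difficult objective by repeatedly minimizing an upper bound that is tight at the current iterate. The Expectation-Maximization (EM) algorithm is the best-known example. When the upper bounds depend affinely on a finite-dimensional statistic, a data stream can be processed by keeping a running average of that statistic. This gives the online EM algorithm of Cappé and Moulines [2] and its MM extension by Nguyen et al. [9]; see also [5]. Tran et al. [11, Theorem 1] established the consistency of the MM version and applied the algorithm to softmax-gated mixture of experts (MoE) models.

### 1.2 Existing convergence analyses

The analyses in [2, 4, 11] treat such algorithms as stochastic approximation schemes. They differentiate the optimality condition of the minimization step and invert a Hessian, in order to show that the objective decreases along the mean field. Convergence then comes from a general result, such as [4, Theorem 2] or [1, Theorem 2.3]. The usual proofs of those results have three stages. They remove the noise by passing to an auxiliary sequence or a differential equation, show that the Lyapunov values converge, and finally exclude excursions away from the zeros of the mean field.

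A second line of work, closer to ours, studies the averaged surrogate itself. Mairal [7] and Razaviyayn et al. [10] show that its limits majorize the objective and touch it at their minimizers. They need no condition on critical values, but their hypotheses do not cover the theorem of [11]. Both require strongly convex surrogates and uniform smoothness bounds. The step sizes are $\gamma_n=1/n$ in [10] and satisfy $\sum_n\gamma_n^2\sqrt n<\infty$ in [7].

### 1.3 Contributions and practical implications

We prove [11, Theorem 1] at full strength, without using any result of [11] or any convergence theorem for stochastic approximation. The proof needs no Hessian, no sign for the derivative of a Lyapunov function, no Taylor expansion, no auxiliary trajectory and no excursion estimate.

These are replaced by one inequality comparing the surrogates at two arbitrary times (Proposition 2). Suppose the objective climbs from a lower value to a given level. Evaluated at the final parameter, the inequality shows that the surrogate must have forgotten the start of the climb. Evaluated at all other parameters, it then shows that the level is a critical value. Critical values fill no interval, so the objective values converge. The same inequality, started at time zero, then identifies every limit point.

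Several ingredients are borrowed.

- The one-step comparison is the "be the leader" step of online learning [6]. It also appears in the proof of [7, Proposition 3.3].
- The gap $\Delta$ below is a form of the Fenchel coupling used in [8].
- Deducing stationarity from a touching majorizer is the argument of [7, 10].
- Examining the crossings of a noncritical level is standard in stochastic approximation [1, 3, 4].
- We localize the martingale as in [11].

To our knowledge, the new point is to start the telescoping sum at the foot of a crossing and to keep its initial term. This makes the surrogate argument work with uniqueness of the minimizer in place of strong convexity, and with square-summable step sizes.

The proof also leads to weaker hypotheses (Theorem 2). This matters in applications, because the strictness condition on the Lyapunov function in [11] excludes the MoE surrogates considered there (Proposition 4).

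**Notation.** We keep the symbols and the numbering of assumptions of [11]. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $d(x,A)=\inf_{y\in A}\|x-y\|$. A limit point of a sequence is the limit of a subsequence.

**Paper organization.** Section 2 describes the algorithm. Section 3 states three short propositions and the consistency theorem. Section 4 weakens the hypotheses, and Section 5 concludes. Appendix A contains the entire proof of the consistency theorem. Appendix B proves the results of Section 4, and Appendix C states the textbook facts that we use.

## 2 The incremental stochastic MM algorithm

### 2.1 Primitive optimization problem

Let $\mathbb T\subseteq\mathbb R^T$ be open, and let $z$ be a random variable with law $\pi$. The goal is to minimize
$$R(\theta):=\mathbb E_\pi[f(\theta;z)],\qquad\theta\in\mathbb T,$$
where $f$ is measurable and each $f(\theta;z)$ is integrable. The following conditions are in force throughout.

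**P1 (Exponential family majorizer).** There are continuously differentiable maps $\psi:\mathbb T\to\mathbb R$ and $\phi:\mathbb T\to\mathbb R^D$, and a measurable $\mathbb R^D$-valued map $\bar S$, such that $h(s;\theta):=-\psi(\theta)+\langle s,\phi(\theta)\rangle$ satisfies
$$f(\theta;z)-f(\tau;z)\le h(\bar S(\tau;z);\theta)-h(\bar S(\tau;z);\tau)\qquad\text{for all }\theta,\tau,z.$$

**P2 (Convex set).** The values of $\bar S$ lie in an open convex set $\mathbb S\subseteq\mathbb R^D$.

**P3 (Data).** For each $\tau\in\mathbb T$, the mean $m(\tau):=\mathbb E_\pi[\bar S(\tau;z)]$ exists and belongs to $\mathbb S$. The observations $z_1,z_2,\dots$ are independent with law $\pi$.

**P4 (Unique global minimum).** For each $s\in\mathbb S$, the function $h(s;\cdot)$ has exactly one stationary point $\bar\theta(s)$ in $\mathbb T$, and this point is its unique global minimizer.

**P5 (Smooth objective).** The function $R$ is continuously differentiable.

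Taking expectations in P1 gives
$$R(\theta)-R(\tau)\le h(m(\tau);\theta)-h(m(\tau);\tau),\qquad\theta,\tau\in\mathbb T.\tag{1}$$

### 2.2 Incremental MM algorithm

Given $s_0\in\mathbb S$ and step sizes $\gamma_n\in(0,1)$, the algorithm computes, for $n\ge0$,
$$\theta_n=\bar\theta(s_n),\qquad s_{n+1}=(1-\gamma_{n+1})s_n+\gamma_{n+1}\bar S(\theta_n;z_{n+1}).\tag{2}$$
Every $s_n$ belongs to $\mathbb S$ by P2. We write the noise as $\xi_{n+1}:=\bar S(\theta_n;z_{n+1})-m(\theta_n)$.

The natural weights for the running average (2) are
$$b_n:=\prod_{i=1}^n(1-\gamma_i)^{-1},\qquad w_n:=b_{n+1}-b_n=\gamma_{n+1}b_{n+1},$$
with $b_0=1$. In these terms,
$$b_{n+1}s_{n+1}=b_ns_n+w_n\{m(\theta_n)+\xi_{n+1}\}.\tag{3}$$

## 3 Convergence properties of the incremental stochastic MM algorithm

### 3.1 Majorizing statistics and stationary points

Define
$$V(s):=R(\bar\theta(s)),\qquad\eta(s):=m(\bar\theta(s))-s,$$
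$$\mathbb F:=\{s\in\mathbb S:\eta(s)=0\},\qquad\mathbb L:=\{\theta\in\mathbb T:\nabla R(\theta)=0\}.$$
We work with the gap
$$\Delta(s,\theta):=h(s;\theta)-h(s;\bar\theta(s)).$$
By P4, it is nonnegative and vanishes only at $\theta=\bar\theta(s)$. Call $s\in\mathbb S$ *majorizing* if
$$\Delta(s,\theta)\ge R(\theta)-V(s)\qquad\text{for all }\theta\in\mathbb T.\tag{4}$$
This says that $h(s;\cdot)$, shifted to agree with $R$ at its own minimizer, lies above $R$.

The hypotheses of [11, Theorem 1] are the following. We never use Assumptions 1 and 6.

**Assumption 1.** The set $\mathbb T$ is convex, and $\psi,\phi$ are twice continuously differentiable.

**Assumption 2.** The map $\bar\theta$ is continuously differentiable on $\mathbb S$.

**Assumption 3.** The function $s\mapsto\mathbb E_\pi\|\bar S(\bar\theta(s);z)\|^2$ is bounded on compact subsets of $\mathbb S$.

**Assumption 4.** The map $\eta$ is continuous, and $\{s\in\mathbb S:\langle\nabla V(s),\eta(s)\rangle=0\}\subseteq\mathbb F$.

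**Assumption 5.** The set $V(\mathbb F)$ is nowhere dense.

**Assumption 6.** For some $M_0<M_1$, we have $V<M_0$ on $\mathbb F$, and $\{V\le M_1\}$ is compact.

**Assumption 7.** Almost surely, $(s_n)$ stays in a compact set $\mathbb K\subset\mathbb S$ that meets $\mathbb F$. This set may depend on the trajectory.

**Assumption 8.** The step sizes $\gamma_n\in(0,1)$ are nonincreasing, with $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2<\infty$.

The first proposition, proved in Appendix A.1, reduces consistency to showing that limit points are majorizing.

**Proposition 1.** *If $s$ is majorizing, then $\bar\theta(s)\in\mathbb L$. If Assumptions 2 and 4 also hold, then $s\in\mathbb F$.*

### 3.2 Consistency of the incremental stochastic MM algorithm

The noise enters the comparison of surrogates through
$$N_k(\theta):=\sum_{n=0}^{k-1}w_n\langle\xi_{n+1},\phi(\theta)-\phi(\theta_n)\rangle.$$

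**Proposition 2 (Telescoping inequality).** *For all $0\le j\le k$ and all $\theta\in\mathbb T$,*
$$b_k\Delta(s_k,\theta)\ \ge\ b_j\Delta(s_j,\theta)+\sum_{n=j}^{k-1}w_n\{R(\theta)-V(s_n)\}+N_k(\theta)-N_j(\theta).\tag{5}$$

**Proposition 3 (Law of large numbers).** *Suppose that $\bar\theta$ is continuous and that Assumptions 3, 7 and 8 hold. Then $b_k\uparrow\infty$. Almost surely, $s_{k+1}-s_k\to0$ and $N_k(\theta)/b_k\to0$ for all $\theta\in\mathbb T$ simultaneously.*

These are proved in Appendices A.2 and A.3. Appendix A.4 deduces the main theorem from them.

**Theorem 1 (Consistency; Theorem 1 of [11]).** *Under Assumptions 1 to 8, almost surely,*
$$\lim_{n\to\infty}d(s_n,\mathbb K\cap\mathbb F)=0\qquad\text{and}\qquad\lim_{n\to\infty}d(\theta_n,\mathbb L)=0.$$

## 4 An application to surrogates with more statistics than parameters

This section is not needed for Theorem 1. It is motivated by a limitation of Assumption 4, established in Appendix B.1.

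**Proposition 4.** *Suppose that Assumption 2 holds and that $\mathbb F\ne\emptyset$. If $D>T$, then the inclusion in Assumption 4 fails.*

The MoE surrogates of [11] have $D>T$. For example, their map $\phi$ lists both the gating parameter $\omega$ and the entries of $\omega\omega^\top$. Under P1 to P5, such surrogates cannot satisfy Assumptions 2, 4 and 7 together. The online EM theorem [2, Theorem 5] does not list the inclusion as a hypothesis, but its proof relies on the same strict Lyapunov inequality.

Inequality (5) avoids this difficulty, as shown in Appendix B.2.

**Theorem 2 (Consistency under weaker assumptions).** *The conclusions of Theorem 1 remain true when Assumptions 1, 2, 4 and 6 are replaced by the continuity of $\bar\theta$ and $\eta$.*

The remaining hypotheses, including stability and Assumption 5, must still be checked for each model. We do not verify them for MoE models here.

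## 5 Conclusion and future investigation

The consistency of the incremental stochastic MM algorithm follows from its two defining operations: each mean surrogate majorizes the objective, and each iterate minimizes the averaged surrogate. Summing the resulting inequality replaces both the Lyapunov computation and the general stochastic approximation theorem. Since the randomness enters only through a weighted law of large numbers, dependent data streams are a natural next setting. Another question is whether (5) can help to establish stability, which is assumed here as in [11].

## Appendix A. Proofs of main results

### A.1 Proof of Proposition 1

By (4), the point $\bar\theta(s)$ minimizes $h(s;\cdot)-R$ on the open set $\mathbb T$. It also minimizes $h(s;\cdot)$. Both gradients vanish there, so $\nabla R(\bar\theta(s))=0$. Under Assumption 2, the chain rule gives $\nabla V(s)=0$, and Assumption 4 then gives $s\in\mathbb F$. ∎

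### A.2 Proof of Proposition 2

We use, in turn, the minimality of $\theta_{n+1}$, the recursion (3) with $b_{n+1}=b_n+w_n$, and the majorization (1):
$$\begin{aligned}
b_{n+1}\Delta(s_{n+1},\theta)&\ge b_{n+1}\{h(s_{n+1};\theta)-h(s_{n+1};\theta_n)\}\\
&=b_n\Delta(s_n,\theta)+w_n\{h(m(\theta_n);\theta)-h(m(\theta_n);\theta_n)\}+N_{n+1}(\theta)-N_n(\theta)\\
&\ge b_n\Delta(s_n,\theta)+w_n\{R(\theta)-V(s_n)\}+N_{n+1}(\theta)-N_n(\theta).
\end{aligned}$$
Sum over $j\le n<k$. ∎

### A.3 Proof of Proposition 3

First, $b_k\ge\exp(\gamma_1+\dots+\gamma_k)\to\infty$.

Put $Y_{n+1}:=(\xi_{n+1},\langle\xi_{n+1},\phi(\theta_n)\rangle)\in\mathbb R^{D+1}$. Choose increasing compact sets $\mathbb K_q\subset\mathbb S$, $q\ge1$, whose interiors cover $\mathbb S$. For fixed $q$, the variables $\mathbf 1_{\{s_n\in\mathbb K_q\}}Y_{n+1}$ have bounded second moments, by Assumption 3 and the continuity of $\phi\circ\bar\theta$. They are martingale differences by P3. Since $\sum_n\gamma_n^2<\infty$, Lemma 1 shows that, almost surely,
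$$\sum_n\gamma_{n+1}\mathbf 1_{\{s_n\in\mathbb K_q\}}Y_{n+1}\quad\text{converges for every }q.$$
By Assumption 7, almost every trajectory lies in some $\mathbb K_q$, so $\sum_n\gamma_nY_n$ converges almost surely. Kronecker's lemma gives
$$\frac1{b_k}\sum_{n<k}w_nY_{n+1}\longrightarrow0.\tag{6}$$
The inner product of the left side with $(\phi(\theta),-1)$ is $N_k(\theta)/b_k$, which therefore tends to zero for every $\theta$.

Finally, $\gamma_n\xi_n\to0$ because the series converges, and $\eta$ is bounded on $\mathbb K$ by Assumption 3. Hence $s_{k+1}-s_k=\gamma_{k+1}\{\eta(s_k)+\xi_{k+1}\}\to0$. ∎

### A.4 Proof of Theorem 1

Fix a trajectory that stays in $\mathbb K$ and satisfies the conclusions of Proposition 3. The functions $V$ and $\Delta$ are continuous because $\bar\theta$ is.

**The values $V(s_n)$ converge.** Suppose not, and put $\ell:=\liminf_nV(s_n)$. By Assumption 5, there is a level $a\notin V(\mathbb F)$ with $\ell<a<\limsup_nV(s_n)$. Let $j\to\infty$ through indices such that $V(s_j)<a$ and $V(s_j)\to\ell$. Let $k=k(j)$ be the first index after $j$ with $V(s_k)\ge a$. Then $V(s_{k-1})<a$ and $s_k-s_{k-1}\to0$, so $V(s_k)\to a$ by uniform continuity on $\mathbb K$.

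Pass to a subsequence along which
$$s_j\to r,\qquad s_k\to s,\qquad b_j/b_k\to\lambda\in[0,1].$$
In (5) we have $V(s_n)<a$ for $j\le n<k$, and the weights sum to $b_k-b_j$. Also $|N_j(\theta)|/b_k\le|N_j(\theta)|/b_j\to0$. Dividing (5) by $b_k$ and taking the limit gives
$$\Delta(s,\theta)\ \ge\ \lambda\,\Delta(r,\theta)+(1-\lambda)\{R(\theta)-a\}\qquad\text{for all }\theta\in\mathbb T.\tag{7}$$

Since $V(s)=a$, the choice $\theta=\bar\theta(s)$ gives $0\ge\lambda\,\Delta(r,\bar\theta(s))$. But $V(r)=\ell\ne V(s)$, so $\bar\theta(r)\ne\bar\theta(s)$ and $\Delta(r,\bar\theta(s))>0$. Therefore $\lambda=0$, and (7) says that $s$ is majorizing. Proposition 1 gives $a=V(s)\in V(\mathbb F)$, a contradiction.

**Every limit point is majorizing.** Let $s_k\to s$ along a subsequence. By the first step, the whole sequence $V(s_n)$ tends to $V(s)$. Take $j=0$ in (5), divide by $b_k$, and pass to the limit along the subsequence. Cesàro's lemma gives $\Delta(s,\theta)\ge R(\theta)-V(s)$ for every $\theta$.

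**Convergence of $(s_n)$ and $(\theta_n)$.** By Proposition 1, every limit point $s$ of $(s_n)$ satisfies $s\in\mathbb K\cap\mathbb F$ and $\bar\theta(s)\in\mathbb L$. Since $\mathbb K$ is compact and $\bar\theta$ is continuous, every subsequence has a further subsequence along which $d(s_n,\mathbb K\cap\mathbb F)$ and $d(\theta_n,\mathbb L)$ tend to zero. Hence both tend to zero. ∎

## Appendix B. Technical proofs

### B.1 Proof of Proposition 4

Take $s\in\mathbb F$ and put $\tau=\bar\theta(s)$, so that $m(\tau)=s$. By (1), $s$ is majorizing, and therefore $\nabla R(\tau)=0$.

Let $J$ be the $D\times T$ Jacobian matrix of $\phi$ at $\tau$. Since $D>T$ and $\mathbb S$ is open, there is $u\ne0$ with $J^\top u=0$ and $s+u\in\mathbb S$. The point $\tau$ is stationary for $h(s+u;\cdot)$, so $\bar\theta(s+u)=\tau$ by P4. The chain rule gives $\nabla V(s+u)=0$, whereas $\eta(s+u)=-u\ne0$. ∎

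### B.2 Proof of Theorem 2

Apart from the continuity of $\bar\theta$, Appendix A.4 uses the removed assumptions only through the second assertion of Proposition 1. We replace its two uses.

**Convergence of $V(s_n)$ and $(\theta_n)$.** The first step of Appendix A.4 produces a majorizing $s$ with $V(s)=a$, so $\tau:=\bar\theta(s)\in\mathbb L$. We show that $a\in V(\mathbb F)$ by the standard correspondence between stationary points and fixed points [2, 9, 11]. By (1), $\tau$ minimizes $h(m(\tau);\cdot)-R$. As $\nabla R(\tau)=0$, it is stationary for $h(m(\tau);\cdot)$, and P4 gives $\bar\theta(m(\tau))=\tau$. Thus $m(\tau)\in\mathbb F$ and $V(m(\tau))=a$, which is the required contradiction.

As in Appendix A.4, it follows that $V(s_n)$ converges, that every limit point is majorizing, and that $d(\theta_n,\mathbb L)\to0$.

**Convergence of $(s_n)$.** Let $s_k\to s$ along a subsequence, and put $\tau=\bar\theta(s)$. It suffices to prove that $s=m(\tau)$. Fix $\varepsilon\in(0,1)$, and let $i=i(k)\le k$ be the first index with $b_i\ge\varepsilon b_k$. Then $i\to\infty$, and $b_i/b_k\to\varepsilon$ because $b_i/b_{i-1}\to1$. We claim that
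$$\max_{i\le j\le k}\|m(\theta_j)-m(\tau)\|\longrightarrow0.\tag{8}$$

Let $j=j(k)$ attain the maximum, and consider any further subsequence along which $s_j\to r$. Apply (5) with $\theta=\tau$ and divide by $b_k$. Since $V(s_n)\to R(\tau)$ and $b_j/b_k\ge\varepsilon$, the limit gives $0\ge\varepsilon\Delta(r,\tau)$. Hence $\bar\theta(r)=\tau$, and
$$m(\theta_j)=s_j+\eta(s_j)\longrightarrow r+\eta(r)=m(\tau).$$
By compactness of $\mathbb K$, this proves (8).

Summing (3) gives
$$b_k\{s_k-m(\tau)\}=b_i\{s_i-m(\tau)\}+\sum_{n=i}^{k-1}w_n\{m(\theta_n)-m(\tau)\}+\sum_{n=i}^{k-1}w_n\xi_{n+1}.$$
The two sums are $o(b_k)$, by (8) and (6) respectively. Therefore $\|s-m(\tau)\|\le\varepsilon\max_{r\in\mathbb K}\|r-m(\tau)\|$. Letting $\varepsilon\downarrow0$ gives $s=m(\tau)$, that is, $s\in\mathbb K\cap\mathbb F$. ∎

## Appendix C. Technical results

Both lemmas are in [12, Chapter 12]. They apply to vectors coordinate by coordinate.

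**Lemma 1 (Martingale convergence).** *If $(X_n)$ is a martingale difference sequence with $\sum_n\mathbb E\|X_n\|^2<\infty$, then $\sum_nX_n$ converges almost surely.*

**Lemma 2 (Cesàro and Kronecker).** *Let $0<b_n\uparrow\infty$.*

1. *If $v_n\to v$, then $b_k^{-1}\sum_{n<k}(b_{n+1}-b_n)v_n\to v$.*
2. *If $\sum_nx_n$ converges, then $b_k^{-1}\sum_{n\le k}b_nx_n\to0$.*
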